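# HADAMARD MANIFOLDS ON WHICH EVERY FEASIBLE CONVEX PROGRAM HAS ZERO DUALITY GAP

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ernst and Volle deduced from their inner aperture criterion that no convex program on the real line has a duality gap. We determine in which dimensions this can happen for geodesically convex programs on a Hadamard manifold.

In each dimension $n\ge3$ we construct manifolds, with curvature as close to $-1$ as desired, in which every closed convex set not contained in a geodesic is continuous in the sense of Gale and Klee. On these manifolds, a program with lower semi-continuous convex data has zero gap as soon as its objective is finite at one point satisfying the constraints. No Hadamard surface has this property, and neither does hyperbolic space. Without the finiteness assumption, the property holds only in dimension one.

*Key words and phrases.* Duality gap, continuous convex sets, inner aperture directions, Hadamard manifolds, Jacobi fields.

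## 1. INTRODUCTION

The purpose of this paper is to find out how far one can extend the theorem that convex programs in one variable have no duality gap.

Ernst and Volle [7, Theorem 3] proved that a convex program on a euclidean space has zero gap if it has no direction of recession, or if one such direction is of inner aperture type for the objective or for the feasible set. On the line every direction of recession is of this type, so their criterion covers all programs [7, Theorem 4]. In euclidean spaces of higher dimension, convex sets may have boundary rays and asymptotes, and both produce gaps [7, Theorems 1 and 2].

All these notions make sense on a Hadamard manifold, the usual setting of geodesically convex optimization. We show that in this setting the one-dimensional phenomenon is impossible in dimension two, but reappears in every dimension from three on. The examples are plentiful: any closed negatively curved manifold of dimension at least three has one as its universal cover, after a $C^1$-small conformal change of metric.

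### 1.1. Convex programs on a Hadamard manifold.

Let $X$ be a Hadamard manifold of dimension $n\geq 1$, that is, a complete simply connected Riemannian manifold with sectional curvature $\sec\le0$. Its metric is denoted by $\mu$ and its distance by $d$. *Lines* and *rays* are unit speed geodesics defined on $\mathbb R$ and on $[0,\infty)$. Convexity always means convexity along geodesics.

We use the following standard facts (see [5, Chapters II.2 and II.8] and [9]).

- Two points are joined by a unique segment, which depends smoothly on them. Moreover, $\operatorname{Hess}d(\cdot,p)^2\ge2\mu$.
- The distance to a non-empty closed convex set is convex, and the projection onto the set is $1$-Lipschitz.
- Two rays have the same *direction* $\xi$ if they stay at bounded distance. Each point is the origin of exactly one ray of direction $\xi$. Hence two lines with the same forward direction are equal or disjoint.
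- Every unbounded sequence has a subsequence $(x_k)$ converging to some direction $\xi$. This means that, for every $x$, the segments $[x,x_k]$ converge to the ray of direction $\xi$ issuing from $x$.
- If $\sec\le-a^2<0$, the distance to a line tends to zero along every ray with the same direction.

Let $\Gamma_0(X)$ be the class of proper lower semi-continuous convex functions $X\to\mathbb R\cup\{+\infty\}$. A *convex program* is given by $f,g_1,\dots,g_m\in\Gamma_0(X)$ such that $A=\bigcap_i[g_i\le0]$ is non-empty. Its primal and dual values are
$$\inf P=\inf_Af,\qquad \sup D=\sup_{r_1,\dots,r_m\ge0}\ \inf_X\Big(f+\sum_ir_ig_i\Big),$$
where, as in [7], $0\cdot(+\infty)=+\infty$. One always has
$$\inf_Xf\le\sup D\le\inf P.\tag{1}$$
The duality gap is *zero* if $\sup D=\inf P$, and *positive* otherwise. We call the program *feasible* if $\operatorname{dom}f\cap A\ne\emptyset$.

**Definition 1.** *A direction $\xi$ is a* direction of recession *of $f\in\Gamma_0(X)$ if $f$ is non-increasing along every ray of direction $\xi$. Such a direction is an* ia-direction *if $f$ tends to $\inf_Xf$ along each of these rays.*

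These terms apply to a closed convex set $C$ through its indicator function. Thus $\xi$ is an ia-direction (a direction of inner aperture) of $C$ when every ray of direction $\xi$ eventually lies in $C$. The directions of recession of a program are those common to $f$ and $A$.

Following Gale and Klee [8], we call $C$ *continuous* if it has no boundary ray and no asymptote. A boundary ray is a ray contained in the boundary of $C$. An asymptote is a ray disjoint from $C$ but at distance zero from it.

### 1.2. The problem, earlier work, and outline.

**Definition 2.** *The manifold $X$ is* gap-free *if every feasible convex program on $X$ has zero duality gap.*

Our problem is to decide in which dimensions gap-free manifolds exist.

The known zero gap theorems restrict the data of the program. They ask for faithful convexity or separability (Rockafellar [14], Tseng [16]), for a continuity property of the constraints (Champion [6]), or for conditions on the directions of recession ([7], extended to saddle functions by Bonenti and Martínez-Legaz [3]). Recession analysis on Hadamard spaces was developed by Kapovich, Leeb and Millson [11] and by Hirai [10]. We know of no earlier example of a gap-free Hadamard manifold other than the line.

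On the geometric side, Ancona [1] showed that convex hulls can be unexpectedly large when the curvature is unbounded. The work closest to ours is that of Lytchak and Petrunin [12]. They prove that the tangent cones of a convex set are parallel along a geodesic lying in the set, and that the curvature restricts these cones [12, Key lemma 2.1]; see also Qiu [13] on parallel cones. They deduce that, for a generic metric, a connected convex set lies in a geodesic or has interior points. Step 2 in the proof of our Proposition 1 follows their argument. Their results do not concern asymptotes, which never meet the set. To exclude asymptotes we need an estimate that is uniform over all convex sets and all small scales, and an iteration of it along a ray.

Section 2 introduces *twisted* manifolds, states their existence (Theorem 1), and proves that their closed convex sets are continuous unless contained in a line (Theorem 2). Section 3 shows that twisted manifolds are gap-free (Theorem 3) and that surfaces never are (Theorem 4). This solves the problem (Theorem 5). The twisted metrics are constructed in the Appendix.

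## 2. CONTINUOUS CONVEX SETS IN TWISTED MANIFOLDS

In this section, $X$ is the universal cover of a closed manifold $N$ with a smooth metric satisfying $\sec\le-a^2<0$.

Let $\gamma$ be a line, and let $e_1,\dots,e_{n-1}$ be a parallel orthonormal frame normal to $\gamma$. The *Fermi coordinates*
$$\Phi(t,x)=\exp_{\gamma(t)}\Big(\sum_ix^ie_i(t)\Big)$$
define a diffeomorphism of $\mathbb R\times\mathbb R^{n-1}$ onto $X$. The point $\Phi(t,x)$ projects onto the line at $\gamma(t)$, and lies at distance $|x|$ from it. The *graph* of a map $x(\cdot)$ is the curve $t\mapsto\Phi(t,x(t))$.

Define symmetric matrices $R(t)$ by
$$\langle R(t)x,x\rangle=-\sec\Big(\gamma'(t),\sum_ix^ie_i(t)\Big)\qquad(|x|=1).$$
Then $R(t)\ge a^2I$, and $R$ and each of its derivatives are bounded independently of $\gamma$. The normal Jacobi fields along $\gamma$ are the solutions of
$$Y''=R(t)\,Y.\tag{2}$$
A non-zero solution vanishes at most once, so the values of $Y$ at two different times can be prescribed, and they determine $Y$.

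**Definition 3.** *The manifold $X$, and the negatively curved metric of $N$, are called* twisted *if $n\ge3$ and if, for every line and every orthonormal pair $x,p\in\mathbb R^{n-1}$, there is $t\in\mathbb R$ with $\langle R(t)x,p\rangle<0$.*

If $E$ and $F$ are the parallel fields with coordinates $x$ and $p$, then
$$2\langle R(t)x,p\rangle=\sec(\gamma',E-F)-\sec(\gamma',E+F).\tag{3}$$
So the definition says that, of two perpendicular parallel planes tangent to a line, each is somewhere more curved than the other.

**Theorem 1.** *Let $(N,\mu_0)$ be a closed manifold of dimension $n\ge3$ with negative sectional curvature.*

*i) There are smooth functions $u$, of arbitrarily small $C^1$ norm, such that $e^{2u}\mu_0$ is negatively curved and twisted.*

*ii) If $\mu_0$ has constant curvature, then $u$ may be taken of arbitrarily small $C^2$ norm.*

*iii) The twisted metrics form a $C^2$-open subset of the smooth metrics on $N$.*

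The proof is given in the Appendix.

### 2.1. Geodesics close to a line.

The constants in the next two lemmas do not depend on the line, on the frame, or on $t_0$.

**Lemma 1.** *For every $\ell>0$ there are $\delta_\ell,M_\ell>0$ with the following property. If $|x_0|,|x_1|\le\delta\le\delta_\ell$, then the segment from $\Phi(t_0,x_0)$ to $\Phi(t_0+\ell,x_1)$ is the graph of a smooth map $x$ on $[t_0,t_0+\ell]$, and*
$$|x-Y|\le M_\ell\delta^2,\qquad|x'|\le M_\ell\delta,\qquad|x''-Rx|\le M_\ell\delta^2.$$
*Here $Y$ is the solution of (2) with end values $x_0$ and $x_1$.*

*Proof of Lemma 1.* The Fermi coordinates of the affinely parametrized segment depend smoothly on $x_0$, $x_1$ and the frame at $\gamma(t_0)$. Modulo deck transformations, this frame ranges over a compact set.

When $x_0=x_1=0$, the first coordinate has a constant positive derivative along the segment. Hence, for uniformly small $\delta$, the segment is the graph of a map $x$ depending smoothly on the same data.

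This map vanishes when $x_0=x_1=0$. Its differential there, applied to $(x_0,x_1)$, is the field of a variation through geodesics with end values $x_0$ and $x_1$, that is, $Y$. Taylor's formula gives $\|x-Y\|_{C^2}=O(\delta^2)$ and $\|Y\|_{C^1}=O(\delta)$, uniformly. Together with (2), this proves the three estimates. □

We write $M=M_1$.

**Lemma 2.** *Let $|x_0|\le\delta_1$. The ray issuing from $\Phi(t_0,x_0)$ with the same direction as $\gamma$ is the graph of a smooth map $x$ on $[t_0,\infty)$. The function $|x|$ is non-increasing and tends to zero, and*
$$|x'(t)|\le M|x(t)|,\qquad|x''(t)-R(t)x(t)|\le M|x(t)|^2\qquad(t\ge t_0).\tag{4}$$

*Proof of Lemma 2.* Along the ray, the distance to $\gamma$ is convex and tends to zero, so it is non-increasing. The first Fermi coordinate tends to $+\infty$.

Apply Lemma 1 between the points where this coordinate first equals $t_0,t_0+1,t_0+2,\dots$. This shows that the ray is a smooth graph. Then apply Lemma 1 on $[t,t+1]$ with $\delta=|x(t)|$ to obtain (4). □

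### 2.2. Thickness of a convex set around a long segment.

In constant curvature, the convex hull of a segment and a point is two-dimensional. In a twisted manifold, the hull of a long segment and a nearby point has comparable width in all normal directions.

**Proposition 1.** *Let $X$ be twisted. There are $T\ge1$ and $c\in(0,1)$ with the following property. Suppose that $\sigma$ is a line, and that a closed convex set $C$ contains $\sigma([-T,T])$ and a point $y$ with $d(y,\sigma(0))\le1$. Then $C$ contains the closed ball with centre $\sigma(0)$ and radius $c\,\operatorname{dist}(y,\sigma(\mathbb R))$.*

*Proof of Proposition 1.* Suppose that, for each integer $k\ge2$, the statement fails with $T=k$ and $c=k^{-2}$. We obtain sets $C_k$, lines $\sigma_k$, points $y_k\in C_k$ and points $q_k\notin C_k$ such that
$$d(q_k,\sigma_k(0))\le\eta_k/k^2,\qquad\text{where }\ \eta_k=\operatorname{dist}(y_k,\sigma_k(\mathbb R))\in(0,1].$$

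Choose Fermi coordinates $\Phi_k$ along $\sigma_k$. After applying deck transformations and passing to a subsequence, the lines and their frames converge to a line $\sigma$ with a parallel frame. The matrices $R_k$ then converge locally uniformly to the matrix $R$ of $\sigma$.

Put $\varepsilon_k=\eta_k/k$. For $t\in\mathbb R$, let $Z(t)$ be the set of limits of convergent sequences $(x_k)$ such that $\Phi_k(t,\varepsilon_kx_k)\in C_k$ for all large $k$. Let $Q(t)$ be the closed convex cone generated by $Z(t)$.

For fixed $t_1$, we have $\sigma_k(t_1)\in C_k$ when $k$ is large. Apply Lemma 1 to the segments from $\Phi_k(t,\varepsilon_kx_k)$ to $\sigma_k(t_1)$, and divide by $\varepsilon_k$. In the limit we find that every solution $Y$ of (2) satisfies
$$Y(t)\in Z(t)\ \text{ and }\ Y(t_1)=0\quad\Longrightarrow\quad Y(s)\in Z(s)\ \text{ for all $s$ between $t$ and $t_1$}.\tag{5}$$

• *Step 1: $Q(2)\ne\{0\}$, and $Q(0)$ lies in a half-space.*

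Write $y_k=\Phi_k(t_k,\eta_kv_k)$ with $|t_k|\le1$ and $|v_k|=1$. We may assume that $t_k\to t_*$ and $v_k\to v$. By convexity, $\Phi_k(t_k,\varepsilon_kv_k)\in C_k$. Join this point to $\sigma_k(t_k+4)$ and apply Lemma 1 with $\ell=4$. We get $Y(2)\in Z(2)$, where $Y(t_*)=v$ and $Y(t_*+4)=0$. Since $Y$ vanishes only once, $Y(2)\ne0$.

Next, let $p_k$ be the projection of $q_k$ onto $C_k$, and let $\nu_k$ be the unit vector at $p_k$ pointing to $q_k$. The projection is $1$-Lipschitz, so $d(p_k,\sigma_k(0))\le\varepsilon_k/k$. The first variation formula gives
$$\langle\nu_k,\exp_{p_k}^{-1}y\rangle\le0\qquad\forall y\in C_k.\tag{6}$$
Along a subsequence, $\nu_k$ tends to a unit vector $\nu$ at $\sigma(0)$. Taking $y=\sigma_k(\pm1)$ in (6) shows that $\nu$ is normal to $\sigma$.

Now let $x=\lim x_k\in Z(0)$. In a chart around $\sigma(0)$ we have $\exp_p^{-1}y=y-p+O(|y-p|^2)$. As $d(p_k,\sigma_k(0))=o(\varepsilon_k)$, it follows that
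$$\varepsilon_k^{-1}\exp_{p_k}^{-1}\Phi_k(0,\varepsilon_kx_k)\longrightarrow\sum_ix^ie_i(0).$$
By (6), $\langle\nu,\sum_ix^ie_i(0)\rangle\le0$. Thus $Z(0)$, and hence $Q(0)$, lies in a half-space.

• *Step 2: the cone $Q(t)$ is constant, and this contradicts Definition 3.*

For $h\ne0$, define a linear map by $L(t,h)x=2Y(t+h)$, where $Y$ solves (2) with $Y(t)=x$ and $Y(t+2h)=0$. By (5),
$$L(t,h)\,Q(t)\subset Q(t+h).\tag{7}$$

Let $B$ be the matrix solution of (2) with $B(t+2h)=0$ and $B'(t+2h)=I$. For $|s|\le2|h|$, Taylor's formula gives
$$B(t+2h+s)=s\Big(I+\frac{s^2}{6}R(t)+O(|h|^3)\Big).$$
Therefore, uniformly in $t$,
$$L(t,h)=2B(t+h)B(t)^{-1}=I-\frac{h^2}{2}R(t)+O(|h|^3).\tag{8}$$

Given $t\neq t'$, apply (7) $j$ times in succession with $h=(t'-t)/j$. By (8), the product of the $j$ maps tends to $I$ as $j\to\infty$. Hence $Q(t)\subset Q(t')$. Since $t$ and $t'$ are arbitrary, $Q(t)$ is a fixed cone $Q$.

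By Step 1, $\{0\}\ne Q\ne\mathbb R^{n-1}$. As $n\ge3$, the unit sphere of $\mathbb R^{n-1}$ is connected, so it contains a boundary point $x$ of $Q$. Let $p$ be an outer unit normal to $Q$ at $x$. Since $Q$ is a cone, $\langle p,x\rangle=0$ and $\langle p,\cdot\rangle\le0$ on $Q$. Relations (7) and (8) now give
$$0\ge\langle p,L(t,h)x\rangle=-\frac{h^2}{2}\langle R(t)x,p\rangle+O(|h|^3).$$
Letting $h\to0$, we get $\langle R(t)x,p\rangle\ge0$ for every $t$. This is impossible in a twisted manifold. □

### 2.3. Directions of recession of a closed convex set.

**Theorem 2.** *Let $X$ be twisted, and let $C$ be a closed convex set not contained in a line. Then every direction of recession of $C$ is an ia-direction, and $C$ is continuous.*

*Proof of Theorem 2.* Let $\xi$ be a direction of recession of $C$, and let $\gamma$ be any line of direction $\xi$ that meets $C$. By hypothesis, a second line of direction $\xi$ meets $C$. The two lines are disjoint, approach each other, and eventually lie in $C$. Proposition 1 therefore gives
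$$\gamma(t)\in\operatorname{int}C\qquad\text{for all large }t.\tag{9}$$

Let $\omega$ be a ray of direction $\xi$ not contained in $\gamma$. We must show that $\omega$ meets $C$. The idea is that the fraction of the way from $\gamma$ to $\omega$ which lies in $C$ grows geometrically.

Let $T$ and $c$ be as in Proposition 1, and use Fermi coordinates along $\gamma$. Choose $0<\varepsilon\le\min\{1,\delta_1,1/M\}$ so small that all the maps $\Phi(t,\cdot)$ are $2$-Lipschitz on $\{|x|\le\varepsilon\}$ and
$$2Ma^{-2}e^{2MT}\varepsilon\le c/16.\tag{10}$$
By Lemma 2 and (9), there is $t_0$ such that $\gamma([t_0,\infty))\subset\operatorname{int}C$ and a tail of $\omega$ is the graph of a map $w$ on $[t_0,\infty)$ with $0<|w|\le\varepsilon$.

We claim that, for $t\ge t_0$ and $0<s\le1$,
$$\Phi(t,s\,w(t))\in C\quad\Longrightarrow\quad\Phi(t',s'w(t'))\in C,\tag{11}$$
where $t'=t+2T$ and $s'=\min\{1,(1+c/8)s\}$.

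The ray $\sigma$ of direction $\xi$ issuing from $\Phi(t,s\,w(t))$ lies in $C$. By Lemma 2 it is the graph of a map $x$ on $[t,\infty)$. Put
$$\delta=|w(t)|,\qquad\delta'=|w(t')|,\qquad z=x-s\,w.$$
Then $z(t)=0$, and $z$ tends to zero at infinity. On $[t,\infty)$ we have $|x|\le s\delta$ and $|w|\le\delta$, so (4) gives $|z''-Rz|\le2Ms\delta^2$.

If $z$ is not identically zero, then $|z|^2$ has an interior maximum. At that point
$$0\ge\tfrac12(|z|^2)''\ge\langle z'',z\rangle\ge a^2|z|^2-2Ms\delta^2|z|.$$
Thus $|z|\le2Ma^{-2}s\delta^2$ everywhere. The first inequality in (4) gives $\delta\le e^{2MT}\delta'$. Using $\delta\le\varepsilon$ and (10), we obtain
$$|z(t')|\le\frac{c}{16}\,s\delta',\qquad\text{and so}\qquad|x(t')|\ge\frac{15}{16}\,s\delta'.\tag{12}$$

We now apply Proposition 1 to the line extending $\sigma$, centred at $q=\Phi(t',x(t'))$, and to the point $y=\gamma(t')\in C$. The origin of $\sigma$ is at distance at least $2T$ from $q$, because the projection onto $\gamma$ is $1$-Lipschitz. Hence the segment of half-length $T$ centred at $q$ lies in $C$. Also $d(y,q)=|x(t')|\le1$.

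Let $\eta$ be the distance from $y$ to this line. The projection of $y$ onto the line is within distance $1$ of $q$, so it is a point $\Phi(\tau,x(\tau))$ of $\sigma$. Since $|x'|\le M\varepsilon\le1$,
$$\eta\ge|\tau-t'|\qquad\text{and}\qquad\eta\ge|x(\tau)|\ge|x(t')|-|\tau-t'|.$$
Hence $\eta\ge|x(t')|/2$. By Proposition 1 and (12), $C$ contains the ball with centre $q$ and radius $\frac{15}{32}cs\delta'$. On the other hand,
$$d\big(\Phi(t',s'w(t')),q\big)\le2\big((s'-s)\delta'+|z(t')|\big)\le\frac{12}{32}\,cs\delta'.$$
This proves (11).

Since $\gamma(t_0)$ is interior to $C$, we have $\Phi(t_0,s\,w(t_0))\in C$ for some $s\in(0,1]$. After finitely many applications of (11) we reach $s=1$. So $\omega$ meets $C$, and stays in $C$ from then on. Thus $\xi$ is an ia-direction.

Finally, suppose that a ray is a boundary ray or an asymptote of $C$. Its direction $\xi$ is the limit of a sequence $x_k\in C$. For $x\in C$, the segments $[x,x_k]$ converge to a ray lying in $C$, so $\xi$ is a direction of recession. Then (9) rules out a boundary ray, and the ia property rules out an asymptote. □

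## 3. ZERO DUALITY GAP AND ITS LIMITS

The criterion [7, Theorem 3] carries over to all Hadamard manifolds without new ideas. We include the short proof.

**Proposition 2.** *A convex program on a Hadamard manifold has zero duality gap in each of the following cases:*

*a) it has no direction of recession;*

*b) one of its directions of recession is an ia-direction of $f$ or of $A$.*

*Proof of Proposition 2.* a) Suppose that $h\in\Gamma_0(X)$ is bounded above on a sequence $x_k\to\xi$. Let $\gamma$ be the ray of direction $\xi$ issuing from a point $x\in\operatorname{dom}h$, and put $d_k=d(x,x_k)$. Convexity and lower semi-continuity give
$$h(\gamma(t))\le\liminf_k\Big[\Big(1-\frac t{d_k}\Big)h(x)+\frac t{d_k}\,h(x_k)\Big]\le h(x).$$
As $x$ is arbitrary, $\xi$ is a direction of recession of $h$.

Under a), the sets $[f\le r]\cap\bigcap_i[g_i\le y_i]$ are therefore bounded, and hence compact. It follows that the convex function
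$$v(y)=\inf\{f(x):g_i(x)\le y_i\ \text{for all }i\}\qquad(y\in\mathbb R^m)$$
is lower semi-continuous and never equals $-\infty$. So $v(0)=v^{**}(0)$. We have $v(0)=\inf P$, and a direct computation of the conjugate gives $v^{**}(0)=\sup D$.

b) Let $\xi$ be the direction in question. If it is an ia-direction of $f$, then $f$ tends to $\inf_Xf$ along a ray contained in $A$. If it is an ia-direction of $A$, then from every point one can reach $A$ without increasing $f$. In both cases $\inf_Af=\inf_Xf$, and (1) concludes the proof. □

**Theorem 3.** *Let $X$ be twisted. If a convex program on $X$ has a positive duality gap, then $\operatorname{dom}f$ and $A$ lie in two disjoint lines with the same direction. In particular, $X$ is gap-free.*

*Proof of Theorem 3.* By Proposition 2, the program has a direction of recession $\xi$, and $\xi$ is an ia-direction neither of $A$ nor of $f$.

Theorem 2 shows that $A$ lies in a line. Since $\xi$ is not an ia-direction of $f$, there is a real $r>\inf_Xf$ such that $\xi$ is not an ia-direction of $[f\le r]$. By Theorem 2 again, $[f\le r]$ lies in a line.

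Choose $x$ with $f(x)<r$. Every segment from $x$ to a point of $\operatorname{dom}f$ has an initial part in $[f\le r]$. Hence all of $\operatorname{dom}f$ lies in that line.

Each of the two lines contains a ray of direction $\xi$, so they are equal or disjoint. If they were equal, $f$ would be non-increasing along this line and $A$ would contain a tail of it. Then $\inf_Af=\inf_Xf$, and the gap would be zero by (1). □

The construction has no analogue in dimension two, whatever the curvature.

**Theorem 4.** *On every Hadamard surface there is a feasible convex program, with a single Lipschitz constraint, such that $\inf P=3/4$ and $\sup D=0$. The same holds on every Hadamard manifold containing a complete totally geodesic surface.*

*Proof of Theorem 4.* Let $X$ be a Hadamard surface, and let $\gamma$ be a line of direction $\xi$. In Fermi coordinates $(t,\rho)\in\mathbb R^2$, the metric is $j(t,\rho)^2dt^2+d\rho^2$, where $j$ is smooth and positive and $j_\rho(t,0)=0$. Moreover,
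$$\operatorname{Hess}\rho=\frac{j_\rho}{j}\,(\mu-d\rho^2).\tag{13}$$

A half-plane bounded by a line is convex, because distinct lines meet at most once. Hence the quadrant $S=\{t\ge0,\ \rho\ge0\}$ is convex. Let $\omega$ be the ray of direction $\xi$ issuing from the point $(0,1)$. It lies in $S$ and does not meet $\gamma$.

• *The objective.* Fix an integer $k\ge1$ and put
$$\varphi=k^{-2}d(\cdot,\gamma(k))^2-\tfrac14,\qquad\text{so that}\qquad\operatorname{Hess}\varphi\ge2k^{-2}\mu.$$
Choose $0<\delta\le1/10$ so small that the rectangle $W=[0,k]\times[0,\delta]$ does not meet $\omega$. Then $\varphi<1$ on $W$, and $\varphi<0$ on the side $t=k$.

By (13), there is $\kappa>0$ with $\operatorname{Hess}\rho\le\kappa\rho\,\mu$ on $W$. Choose $\alpha\in(0,1)$ with $\alpha\kappa\le2k^{-2}$. At the points of $W$ where $\rho>0$,
$$\operatorname{Hess}\,(\rho/\delta)^\alpha=\alpha(\rho/\delta)^\alpha\big(\rho^{-1}\operatorname{Hess}\rho-(1-\alpha)\rho^{-2}d\rho^2\big)\le\alpha\kappa\,\mu.$$
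Thus $\psi=\varphi-(\rho/\delta)^\alpha$ has a non-negative Hessian at these points. Also $\psi<0$ on the sides $t=k$ and $\rho=\delta$.

Define $f_k=\max\{\psi,0\}$ on $W$ and $f_k=0$ on $S\setminus W$. This function is continuous on $S$ and locally convex on the interior of $S$, so it is convex on $S$. It takes values in $[0,1]$ and vanishes on $\omega$, and
$$f_k(\gamma(t))=\max\big\{(1-t/k)^2-\tfrac14,\ 0\big\}\qquad(0\le t\le k).$$
Put $f=\sup_kf_k$ on $S$ and $f=+\infty$ outside $S$. Then $f\in\Gamma_0(X)$, and
$$f\ge0,\qquad f=\tfrac34\ \text{ on }\gamma([0,\infty)),\qquad f=0\ \text{ on }\omega.\tag{14}$$

• *The constraint.* Let $H_k$ be the closed half-plane that contains $\gamma([0,\infty))$ and is bounded by the line through $\gamma(0)$ and $\omega(k)$. The function
$$g=\sum_{k\ge1}2^{-k}\operatorname{dist}(\cdot,H_k)$$
is convex, non-negative and $1$-Lipschitz, and $A=[g\le0]=\bigcap_kH_k$.

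The angle at $\gamma(0)$ between $\gamma$ and the segment to $\omega(k)$ tends to zero. So each point of $S$ with $\rho>0$ lies outside $H_k$ for large $k$. Hence $A\cap S=\gamma([0,\infty))$, and (14) gives $\inf P=3/4$.

Since $\xi$ is a direction of recession of $H_k$, we have $\omega(s)\in H_k$ for $s\ge k$. The distances $\operatorname{dist}(\omega(s),H_k)$ are at most $d(\omega(s),\gamma(s))$, which is bounded. Therefore $g(\omega(s))\to0$, and (14) gives $\sup D=0$.

If the surface is totally geodesic in a larger Hadamard manifold, it is a closed convex subset of it. We then extend $f$ by $+\infty$ and define $g$ by the same formula. □

We can now answer the question of Section 1.2.

**Theorem 5.** *A gap-free Hadamard manifold of dimension $n\geq 1$ exists if and only if $n\ne2$. For $n\ge3$ and any $\varepsilon>0$, it can be chosen to cover a closed manifold and to satisfy $|\sec+1|<\varepsilon$.*

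*Proof of Theorem 5.* The case $n=1$ is [7, Theorem 4], and Theorem 4 above excludes $n=2$. For $n\ge3$, closed hyperbolic $n$-manifolds exist by Borel [4]. Apply Theorem 1 ii) to one of them, and then Theorem 3 to its universal cover. □

**Remark 1.** *By Theorem 4, hyperbolic $n$-space is not gap-free, although for $n\ge3$ it is a uniform $C^2$ limit of gap-free manifolds. The objective in Theorem 4 takes the value $+\infty$, like those in the proof of [7, Theorem 2]. Our negative statements concern the full class $\Gamma_0(X)$.*

On the line, [7, Theorem 4] also covers programs with $\operatorname{dom}f\cap A=\emptyset$. The last result shows that this stronger property is lost in all higher dimensions, so some exception in Theorem 3 is unavoidable.

**Proposition 3.** *Every Hadamard manifold of dimension $n\ge2$ carries a convex program, not necessarily feasible, with a positive duality gap.*

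*Proof of Proposition 3.* Take a line $\gamma$ and a ray $\omega$ with the same direction, not contained in $\gamma$. The function $s\mapsto\operatorname{dist}(\omega(s),\gamma(\mathbb R))$ is positive, convex and bounded. Hence it is non-increasing, with a limit $b\ge0$.

If the limit is not attained, let $f$ be the indicator function of $\omega$, and let $g=\operatorname{dist}(\cdot,\gamma(\mathbb R))-b$. Then $\inf P=+\infty$ and $\sup D=0$.

Otherwise, a tail of $\omega$ stays at constant distance $b>0$ from $\gamma$. Two points of this tail and their projections onto $\gamma$ form a quadrilateral with four right angles. By the flat quadrilateral theorem [5, Theorem II.2.11], its convex hull is a euclidean rectangle. Thus $X$ contains a closed convex set isometric to $[0,\infty)\times[0,b]$, with coordinates $(s,\rho)$.

On this set take the objective $f=-\sqrt{s\rho}$ from the proof of [7, Theorem 2], together with $g=\rho$, and extend both by $+\infty$. Then $\inf P=0$ and $\sup D=-\infty$. □

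## 4. APPENDIX

We construct the twisted metrics by a corrugation argument in the spirit of Nash. Extra negative curvature is concentrated on several families of thin, closely spaced spherical shells. Equidistribution then ensures that every geodesic crosses a suitable shell at a point where the other families have no effect.

We use van der Corput's estimate [15, Chapter VIII, §1.2]: if $\psi$ is a smooth real function with $|\psi''|\ge\theta>0$ on a compact interval $I$, then
$$\Big|\int_Ie^{i\psi(t)}\,dt\Big|\le8\,\theta^{-1/2}.\tag{15}$$

*Proof of Theorem 1.* Balls, distances and Hessians refer to $\mu_0$. Let $\sec_0\le-a_0^2<0$, and put $\kappa=\frac12(\max\sec_0-\min\sec_0)$.

• *The conformal factor.* Choose $r>0$ so small that, for every $p\in N$, the function $\varphi_p=d(\cdot,p)^2$ is smooth on $B(p,4r)$ and satisfies there
$$\tfrac32\mu_0\le\operatorname{Hess}\varphi_p\le\tfrac52\mu_0.$$
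Let $\chi_p:N\to[0,1]$ be smooth, supported in $B(p,2r)$, and equal to $1$ on $B(p,r)$. Then $\beta_p=\chi_p\,d\varphi_p\otimes d\varphi_p$ is a smooth non-negative tensor on $N$.

If $E,F$ is an orthonormal pair at a point $x$, then $\beta_p(E,F)<0$ for $p=\exp_x\big(\frac r2(E-F)\big)$. By compactness, there are points $p_1,\dots,p_l$ and constants $c_0,c_1>0$ such that, with $\beta_j=\beta_{p_j}$,
$$\min_j\beta_j(E,F)\le-2c_0\ \text{ for every orthonormal pair},\qquad\sum_j\beta_j\le c_1\mu_0.\tag{16}$$
We write $\varphi_j$ and $\chi_j$ in the same way.

Fix $\Lambda>\kappa/c_0$, and fix $0<\eta\le\Lambda$ with $2c_1\eta<a_0^2$. Choose a smooth $2\pi$-periodic function $h$ such that
$$-\eta\le h''\le\Lambda,\qquad h''=\Lambda\ \text{ near }0,\qquad h''=0\ \text{ near }\pi.$$
This is possible because $h''$ only needs to have mean zero, and its positive part can be made as narrow as we like. For large $\lambda$, set
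$$u=\sum_{j=1}^l\lambda^{-2j}\chi_j\,h(\lambda^j\varphi_j),\qquad\mu_\lambda=e^{2u}\mu_0.$$
Uniformly on $N$,
$$|u|+|du|=O(1/\lambda),\qquad\operatorname{Hess}u=\sum_jh''(\lambda^j\varphi_j)\,\beta_j+O(1/\lambda).\tag{17}$$

For a $\mu_0$-orthonormal pair $V,E$, the formula for a conformal change of metric [2, Theorem 1.159] gives
$$-e^{2u}\sec_\lambda(V,E)=-\sec_0(V,E)+\operatorname{Hess}u(V,V)+\operatorname{Hess}u(E,E)+O(|du|^2).\tag{18}$$
By (16) and (17), the right side is at least $a_0^2-2c_1\eta-O(1/\lambda)$. So $\mu_\lambda$ is negatively curved for large $\lambda$.

• *The metric $\mu_\lambda$ is twisted for large $\lambda$.* Let $\gamma$ be a unit speed geodesic of $\mu_\lambda$. Consider two parallel orthonormal normal fields along it, with coordinates $x$ and $p$. Multiply them by $e^u$ to obtain $\mu_0$-orthonormal fields $E$ and $F$. By (3), (17) and (18),
$$e^{2u}\langle R(t)x,p\rangle\le\kappa+\sum_jh''\big(\lambda^j\varphi_j(\gamma(t))\big)\,\beta_j(E,F)+O(1/\lambda).\tag{19}$$
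Here and below, all estimates are uniform in the geodesic and the two fields.

The connections of $\mu_\lambda$ and $\mu_0$ differ by $O(1/\lambda)$. Hence the $\mu_0$-covariant derivatives of $\gamma'$, $E$ and $F$ are $O(1/\lambda)$, and the $\mu_0$-speed of $\gamma$ is $1+O(1/\lambda)$. In particular, the functions $\beta_j(E,F)$ have uniformly bounded derivatives along $\gamma$. By (16), there is a fixed $\tau\in(0,r/2)$ such that, for some index $j_0$ depending on the geodesic and the fields,
$$\beta_{j_0}(E,F)\le-c_0\qquad\text{on }[0,\tau].\tag{20}$$

Let $J$ be the set of indices $j$ for which $\gamma([0,\tau])$ meets the support of $\chi_j$. Then $j_0\in J$, and on $[0,\tau]$ only indices in $J$ contribute to (19). For $j\in J$, the arc $\gamma([0,\tau])$ lies in $B(p_j,4r)$. So, for large $\lambda$, the function $\psi_j=\varphi_j\circ\gamma$ satisfies $1\le\psi_j''\le3$ on $[0,\tau]$.

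Let $(k_j)\in\mathbb Z^J$ be non-zero, and suppose that $\lambda\ge6\sum_j|k_j|$. In the sum $\sum_jk_j\lambda^j\psi_j''$, the non-zero term of largest index dominates, so the sum has absolute value at least $\lambda/2$. By (15),
$$\int_0^\tau\exp\Big(i\sum_{j\in J}k_j\lambda^j\psi_j(t)\Big)\,dt=O(\lambda^{-1/2}).$$
Trigonometric polynomials are dense in the continuous functions on the torus $(\mathbb R/2\pi\mathbb Z)^J$. Hence, for each continuous function $G$ on this torus, the average of $G\big((\lambda^j\psi_j(t))_{j\in J}\big)$ over $[0,\tau]$ tends to the mean of $G$, uniformly in $\gamma$.

Choose $G\ge0$, not identically zero, supported where $h''(\theta_{j_0})=\Lambda$ and $h''(\theta_j)=0$ for all $j\ne j_0$. There are only finitely many pairs $(J,j_0)$. So, once $\lambda$ exceeds a fixed bound, there is always $t\in[0,\tau]$ such that
$$h''(\lambda^{j_0}\psi_{j_0}(t))=\Lambda,\qquad h''(\lambda^j\psi_j(t))=0\quad(j\in J\setminus\{j_0\}).$$
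At this time, (19) and (20) give
$$e^{2u}\langle R(t)x,p\rangle\le\kappa-c_0\Lambda+O(1/\lambda),$$
which is negative for large $\lambda$. Together with (17), this proves i).

If $\mu_0$ has constant curvature, then $\kappa=0$, so $\Lambda>0$ may be chosen arbitrarily small. By (16) and (17), the operator norm of $\operatorname{Hess}u$ is at most $c_1\Lambda+O(1/\lambda)$. This proves ii).

For iii), start from a twisted metric. The bundle of orthonormal triples over $N$ is compact. Hence there are $L,\theta>0$ such that
$$\min_{|t|\le L}\langle R(t)x,p\rangle\le-\theta$$
for every geodesic and every orthonormal pair $x,p$. The curvature tensor, and the geodesics and parallel transport over $[-L,L]$, depend continuously on the metric in the $C^2$ topology. So this minimum and the sectional curvature both remain negative for all nearby metrics. □
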